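# Damping Sets the Sample Complexity: A Sharp Recovery Threshold for K-FAC in Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature based optimizers are damped for numerical stability. In aligned and fully observed matrix factorization, damping is known to delay the birth of small singular modes, but it cannot change the solution. We show that in underdetermined problems this delay determines the solution, and we compute that solution. We study block K-FAC with damping $\lambda$ on an overparameterized two layer factorization of a rectangular $n\times d$ low-rank target $M$. The data are $m$ Gaussian measurements and the initialization is Gaussian with small scale $s$. Neither balance nor alignment is assumed. In high dimension, recovery has a sharp threshold at
$$m_*=\frac{(\sqrt n+\sqrt d)^2\,\|M\|_F^2}{\lambda^2\log^2(1/s)}.$$
Above the threshold, the flow recovers $M$. Below it, the flow converges to an interpolant that is asymptotically equal to $\sqrt{m/m_*}\,M$. Both outcomes follow from one stopping law. The flow tracks its full observation trajectory until unsupported modes are born. These modes then fit the entire residual in vanishing time and with vanishing norm, which freezes the predictor. The same law gives the exact limiting error of the interpolant under measurement noise.

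## 1 Introduction

Gradient descent (GD) on a factorized matrix can recover a low-rank target from few measurements without regularization. Natural gradient removes the slow dynamics of the factorization, and loses this ability with them (Kerekes et al., 2021). Practical curvature methods such as K-FAC (Martens & Grosse, 2015) lie between the two, because they damp the curvature before inverting it.

Sabanayagam & Lucey (2026) identified the effect of this damping on a single singular mode. In their balanced, aligned model, the K-FAC birth time is an undamped term plus $\lambda$ times the GD birth time. At depth two, a mode with seed $s$ and target $\mu$ is therefore delayed by about $\lambda\log(1/s)/(2\mu)$. Their model observes the whole target, so every damping gives the same limit. This leaves open the question that matters for generalization:

> *When the data do not determine the matrix, which solution does damped curvature correction select, and how much damping does recovery require?*

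We answer it for Gaussian matrix sensing at depth two. Incomplete observation adds a bulk of spurious singular values to the gradient. Unsupported modes, whose target is zero, then move toward birth while the target modes saturate. The outcome is decided by which process finishes first.

The analysis cannot be reduced to scalar modes. K-FAC does not conserve balance, singular directions rotate, and in the failure regime the rank grows beyond the reach of restricted isometry. **Our contributions** are:

**(1) A stopping law for the selected interpolant.** The final predictor is the full observation transient, stopped at an explicit time (Theorem 1).

**(2) A sharp recovery threshold.** We obtain the exact constant and the error curve below the threshold (Corollary 1). Damping and initialization enter only through $\lambda\log(1/s)$.

**(3) The exact cost of interpolating noise.** The limiting error decreases exponentially in the normalized damping (Corollary 2).

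## 2 Related Work

**Curvature and solution bias.** Undamped natural gradient acts as direct descent on the effective matrix (Bernacchia et al., 2018; Kerekes et al., 2021). At depth two, block K-FAC is the damped form of ScaledGD (Tong et al., 2021; Zhang et al., 2021). The closest guarantee is that of Xu et al. (2023), who recover positive semidefinite targets from small initialization. Their result covers discrete steps, growing rank and polynomially small initialization. For a fixed spectrum it requires damping of constant order, and it has no converse. Singh (2026) reports poor recovery with a ScaledGD type preconditioner in experiments. We treat asymmetric factors and find the exact, vanishing level of damping that separates success from failure.

**Training dynamics in matrix factorization.** Recovery by GD from small initialization is established by Li et al. (2018), Stöger & Soltanolkotabi (2021) and Soltanolkotabi et al. (2023). Our learning phase follows their strategy of separating a growing signal from a small remainder. Martin et al. (2026) describe the emergence of a bulk of modes under full observation. Here the bulk is created by sampling, and we follow the flow after it emerges.

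**Regularization and interpolation.** Adding a quadratic term to the nuclear norm also trades samples for speed (Lai & Yin, 2013; Bruer et al., 2014). Those results concern convex programs, whereas we use no variational description of the flow. Our freezing mechanism is a dynamical counterpart of self-induced regularization (Bartlett et al., 2021). Zhou et al. (2023) study benign overfitting for the minimum nuclear norm interpolant. Our proofs also draw on the idea of adiabatic tracking (Kato, 1950) and on path length bounds from gradient inequalities (Oymak & Soltanolkotabi, 2019).

## 3 Preliminaries

**Notations.** The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$. The symmetric dilation of $X$ is $\mathcal S(X)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$.

**Matrix sensing.** Let $W=UV^\top$ with $U\in\mathbb R^{n\times h}$ and $V\in\mathbb R^{d\times h}$. For measurements $\mathcal A(W)=(\langle S_j,W\rangle)_{j\le m}$ and observations $y$, define
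$$e=y-\mathcal A(W),\qquad \mathcal L=\tfrac12\|e\|^2,\qquad G=\nabla_W\mathcal L=-\mathcal A^*e.$$

**Optimizer conventions.** We use the additively damped block curvature model of Sabanayagam & Lucey (2026). For our measurements $\mathbb E\,\mathcal A^*\mathcal A=I$, so its blocks are the Gauss–Newton blocks of the expected loss. The flow is
$$\dot U=-GV(V^\top V+\lambda I)^{-1},\qquad \dot V=-G^\top U(U^\top U+\lambda I)^{-1}.\tag{1}$$
Set
$$R_U=\lambda(UU^\top+\lambda I)^{-1},\qquad \Pi_U=I-R_U,\qquad k_U=\operatorname{tr}\Pi_U,$$
and likewise for $V$. Thus $k_U$ is a soft count of the modes of $U$ above the damping level. Write $Z=\binom UV$ and $R=\operatorname{diag}(R_U,R_V)$.

**Proposition 1 (Exact dynamics).** *The flow exists for all time and satisfies*
$$\dot W=-\Pi_UG-G\Pi_V,\qquad \dot Z=BZ,\qquad B=\lambda^{-1}\mathcal S(-G)R.$$
*Its dissipation $\mathcal D=-\dot{\mathcal L}$ obeys*
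$$\mathcal D=\|\Pi_U^{1/2}G\|_F^2+\|G\Pi_V^{1/2}\|_F^2,\qquad \|\dot W\|_F^2\le2\mathcal D,\qquad \lambda\|\dot Z\|_F^2\le\mathcal D.$$
*The difference $\log\det(I+U^\top U/\lambda)-\log\det(I+V^\top V/\lambda)$ is conserved.*

The proof is in App. A.

## 4 A Framework for Underdetermined Dynamics

We let $d\to\infty$. Limits are in probability, and "with high probability" means with probability tending to one.

**Assumption 1 (Data).** The ratio $n/d$ tends to $a\in(1,\infty)$. The target $M$ has fixed rank $r$, fixed singular values $\mu_1\ge\dots\ge\mu_r>0$, and arbitrary singular vectors. The entries of the $S_j$ are independent $\mathcal N(0,1/m)$. We observe $y=\mathcal A(M)+\xi$, where $\xi$ is deterministic, $\|\xi\|\to\nu<\infty$, and $\xi=0$ if $\nu=0$.

Transposition covers $a<1$, and conditioning covers independent random noise.

**Assumption 2 (Initialization).** The width satisfies $h\ge d$. The entries of $Z(0)$ are independent $\mathcal N(0,s/h)$, independent of the data, and $\Lambda:=\log(1/s)\ge\log^2d$.

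The two governing scales are the *birth barrier* $\tau$ and the *sampling level* $\varepsilon$:
$$\tau=\lambda\log(1/s),\qquad \varepsilon=\frac{\sqrt n+\sqrt d}{\sqrt m}.$$

**Assumption 3 (Scales).** We have $\tau/\varepsilon\to\theta\in(0,\infty]$, with $\theta<\infty$ if $\nu>0$. Moreover,
$$\min\{m/d,\ d^2/m,\ 1/\lambda\}\ge\Lambda^\kappa,$$
where $\kappa$ is a sufficiently large constant depending on $(a,\mu,\nu,\theta)$.

For $s=\exp(-\log^2d)$, this allows the whole range from $m\asymp d$ to $m\asymp d^2$, up to logarithmic factors at its ends. Positive constants $c,C$ depend only on $(a,\mu,\nu,\theta)$ and may change between lines.

## 5 Main Results

Let $\rho(t)=1-\exp(-2t)$. Under full observation, undamped K-FAC with a vanishing aligned seed follows $\rho(t)M$. Define the *stopping time* $t_*$ by
$$2\int_0^{t_*}\sqrt{\|M\|_F^2\exp(-4t)+\nu^2}\;dt=\theta,\tag{2}$$
with $t_*=\infty$ if there is no finite solution.

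**Theorem 1 (Stopping law).** *Under Assumptions 1–3, the following hold.*

*(i) Suppose $t_*<\infty$. With high probability, the flow converges to a matrix $W_\infty$ with $\mathcal A(W_\infty)=y$ and $\|W_\infty\|_*\ge c\sqrt{m/d}$. Moreover,*
$$\sup_{t\ge0}\big\|W(t)-\rho(\min\{t,t_*\})\,M\big\|_F\to0,$$
*and $\mathcal L(t)\to0$ for every fixed $t>t_*$.*

*(ii) Suppose $\nu=0$ and $\theta>\|M\|_F$. With high probability,*
$$\|W(t)-M\|_F\le s^{c}\qquad\text{for all }t\in[\log(1/s),\,s^{-c}].$$

**Corollary 1 (Sharp threshold).** *Let $\nu=0$ and $m_*=(\sqrt n+\sqrt d)^2\|M\|_F^2/\tau^2$. Then*
$$\inf_{t\ge0}\frac{\|W(t)-M\|_F}{\|M\|_F}-\Big(1-\sqrt{m/m_*}\Big)_+\to0.$$
*If $\lim m/m_*<1$, then $\|W_\infty-\sqrt{m/m_*}\,M\|_F\to0$.*

**Corollary 2 (Interpolating noise).** *If $\nu>0$, then $\|W_\infty-M\|_F/\|M\|_F\to\exp(-2t_*)$, and*
$$\exp(-\theta/\nu)\le\exp(-2t_*)\le\exp\big(-(\theta-\|M\|_F)/\nu\big).$$

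**Interpretation of Theorem 1.** The bulk of the gradient has spectral edge $\varepsilon\|e(t)\|$. Below the damping level, a factor mode at this edge grows at rate $\varepsilon\|e(t)\|/\lambda$. It starts at $\sqrt s$, so it is born when $2\varepsilon\int_0^t\|e\|$ reaches $\tau$. This is equation (2). Without noise the integral stays bounded, and a high enough barrier is not crossed during learning.

> *Damping acts as an automatic stopping time. The spectrum present when unsupported modes are born becomes the spectrum of the final predictor.*

Below the threshold, the solution differs from both standard interpolants. The minimum Frobenius norm interpolant tends to zero in our range, and the minimum nuclear norm interpolant of noiseless data is $M$. K-FAC finds every target direction and shrinks all target singular values by the same factor.

> *Halving the damping quadruples the number of measurements needed for recovery. Early stopping cannot offset this, but replacing $s$ by $s^2$ does.*

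**The three phases.** Define the reference residual $e_0(t)=(1-\rho(t))\mathcal A(M)+\xi$ and its norm $w(t)=\|e_0(t)\|$. The next three statements hold on one event of high probability and are proved in Apps. C–E.

**Proposition 2 (Learning).** *There is a constant $C_0$ with the following property. Let $T\ge\lambda\Lambda^2$, and suppose the remaining barrier*
$$\beta=\frac\Lambda2-\frac\varepsilon\lambda\int_0^Tw$$
*is at least $C_0(T+\log d)$. Put $\zeta=\exp(-\beta/2)$. Then on $[0,T]$,*
$$\sigma_{r+1}(Z)\le\zeta,\qquad\|Z\|\le C,\qquad\|W-\rho M\|_*\le C/\Lambda.$$
*If $\nu=0$, also $\|W(T)-M\|_*\le C\exp(-T/4)+d^C\zeta$.*

When $t_*<\infty$, let $t_d$ solve $2\varepsilon\int_0^{t_d}w=\tau$, so that $t_d\to t_*$. Set
$$\eta=\Lambda^{-1/7},\qquad t_-=t_d-\eta^2,\qquad t_+=t_d+\eta.$$

**Proposition 3 (Birth of unsupported modes).** *If $t_*<\infty$, then $\|e(t_+)\|\le\|e(t_-)\|-c/\sqrt{\log\Lambda}$.*

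**Proposition 4 (Freezing).** *If $t_*<\infty$, then $\int_{t_-}^\infty\sqrt{\mathcal D}\le\Lambda^{-1/15}$, and $\mathcal D\ge\Lambda^{1/8}\mathcal L$ on $[t_+,\infty)$.*

## 6 Conclusion

The birth delay caused by damping is a transient effect under full observation. With incomplete observation, it determines the sample complexity of K-FAC and the interpolant that K-FAC selects.

Our result concerns continuous time, depth two, a fixed spectrum and very small initialization. Above the threshold, it controls the flow up to time $s^{-c}$. The rectangular shape is used in Propositions 3 and 4, where the bulk must be separated from zero. Square targets, greater depth, and stopping laws for other optimizers remain open.

---

## Appendix A. Exact Dynamics

**Proof of Proposition 1.** The identity $V(V^\top V+\lambda I)^{-1}=R_VV/\lambda$ and its analogue for $U$ give the formulas for $\dot Z$, $\dot W$ and $\mathcal D$. The speed bounds follow from $0\preceq\Pi_U,\Pi_V\preceq I$ and $\lambda\|\dot U\|_F^2=\operatorname{tr}(G\Pi_VR_VG^\top)$, with the same formula for $\dot V$. Since $\int\mathcal D\le\mathcal L(0)$, they exclude blowup. Both log determinants have derivative
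$$-2\operatorname{tr}\big((U^\top U+\lambda I)^{-1}U^\top GV(V^\top V+\lambda I)^{-1}\big).\qquad\square$$

**Conventions for the remaining proofs.** Matrix $O(\cdot)$ terms are in operator norm unless stated otherwise. The symbol $\delta$ denotes any quantity bounded by $\Lambda^{C-c\kappa}$, so $\Lambda^C\delta$ is again a $\delta$. We choose $\kappa$ last, making each of the finitely many such quantities at most $\Lambda^{-3}$. For large $d$, the assumptions give
$$\lambda\ge1/d,\qquad \varepsilon/\lambda\le C\Lambda,\qquad \varepsilon,\ \lambda,\ d^{-1/4},\ \varepsilon/\sqrt\lambda,\ \sqrt{s/\lambda}\le\delta.$$

## Appendix B. Gaussian Estimates

We use Gaussian concentration and three published facts.

- A set of unit matrices with Gaussian width $\omega$ satisfies $|\|\mathcal AX\|-1|\le(\omega+u+1)/\sqrt m$ uniformly, with probability at least $1-2\exp(-u^2/2)$ (Gordon, 1988).
- A standard Gaussian $p\times q$ matrix with $p\ge q$ satisfies $\sqrt p-\sqrt q\le\mathbb E\sigma_q\le\mathbb E\sigma_1\le\sqrt p+\sqrt q$ (Davidson & Szarek, 2001).
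- For aspect ratio bounded away from one, the spectral distribution of a Gaussian sample covariance matrix is within Kolmogorov distance $O(d^{-1/2})$ of the Marchenko–Pastur law, in probability (Götze & Tikhomirov, 2004).

Changing one row changes this distance by at most $2/d$. By bounded differences, the distance is at most $d^{-1/4}$ with probability $1-\exp(-c\sqrt d)$.

**Lemma 1.** *With high probability, the following hold.*

*(a) For all $X$,*
$$\|\mathcal AX\|\le\|X\|_F+C\varepsilon\|X\|_*,\qquad\|(\mathcal A^*\mathcal A-I)X\|\le C\varepsilon\|X\|_*.$$
*For all $z$, we have $\|\mathcal A^*z\|\le C\|z\|$. Also $\mathcal A^*z=E_1+E_2$, continuously in $z$, with $\|E_1\|\le C\varepsilon\|z\|$ and $\|E_2\|_*\le C\|z\|/\varepsilon$.*

*(b) For all $z$ and all $0\preceq\Pi\preceq I_d$,*
$$\|(\mathcal A^*z)\Pi^{1/2}\|_F^2\ge(c\varepsilon^2\operatorname{tr}\Pi-C)\|z\|^2.$$

*(c) There are matrices $N_\phi=N_0\cos\phi+N_{\pi/2}\sin\phi$ and an angle $\phi(t)$, with $\phi(0)=0$ and $|\dot\phi|\le C$, such that*
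$$\mathcal A^*e_0(t)=b(t)M+\varepsilon w(t)N_{\phi(t)},\qquad|b-(1-\rho)|\le\varepsilon\delta.$$

*(d) All singular values of every $N_\phi$ lie in $[c,1+\delta]$. Between $cd\Lambda^{-1/4}$ and $d/2$ singular values of $N_0$ exceed $1-\Lambda^{-1/6}$. For all $\phi$, all $q\ge1/2$ and all unit $z$,*
$$|z^\top\mathcal S(\partial_\phi N_\phi)z|\le C\Lambda^{-1/6}+C\Lambda^{1/3}\|(\mathcal S(N_\phi)-qI)z\|.$$

**Proof.** *(a)* The set $\{\|X\|_F=1,\ \|X\|_*\le\sqrt k\}$ has width at most $\sqrt k(\sqrt n+\sqrt d)$. Gordon's bound with $u=\sqrt d$ and a union over $k\le d$ give
$$\big|\|\mathcal AX\|-\|X\|_F\big|\le C\varepsilon\|X\|_*.$$
Polarization on pairs of unit rank one matrices gives the second inequality. By duality, the top $k$ singular values of $\mathcal A^*z$ have Euclidean norm at most $(1+C\varepsilon\sqrt k)\|z\|$. Use $k=1$ for the operator norm. For the splitting, use $k=\lceil\varepsilon^{-2}\rceil$ and clip the singular values at $C\varepsilon\|z\|$.

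*(b)* Let $j=\lceil J/\varepsilon^2\rceil\le d$, where $J\ge1$ is a constant. Let $\psi(z)$ be the minimum of $\|(\mathcal A^*z)O\|_F$ over $d\times j$ isometries $O$. For fixed unit $z$,
$$\mathbb E\psi(z)\ge\sqrt j(\sqrt n-\sqrt d)/\sqrt m\ge c\sqrt J.$$
By concentration, $\psi(z)$ falls below half its mean with probability at most $\exp(-cJm)$. By the proof of (a), $\psi$ is $C\sqrt J$-Lipschitz in $z$. A net of size $\exp(Cm)$, with $C$ independent of $J$, therefore gives $\psi\ge c\sqrt J$ on the sphere once $J$ is large. Hence all but $j$ singular values of $\mathcal A^*z$ are at least $c\varepsilon\|z\|$, which implies (b).

*(c)* Let $\bar M=M/\|M\|_F$ and $g=\mathcal A\bar M$. Resample the components of the $S_j$ along $\bar M$, replacing $g$ by an independent copy $\tilde g$. The resulting Gaussian operator $\tilde{\mathcal A}$ is independent of $g$, and
$$\mathcal A^*z=\tilde{\mathcal A}^*z+\langle g-\tilde g,z\rangle\bar M.$$
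Write $e_0=w(p_1\cos\phi+p_2\sin\phi)$ with orthonormal $p_1,p_2$ determined by $g$ and $\xi$. Set $N_0=\tilde{\mathcal A}^*p_1/\varepsilon$ and $N_{\pi/2}=\tilde{\mathcal A}^*p_2/\varepsilon$.

The quantities $\|g\|^2-1$, $\langle g,\tilde g\rangle$, $\langle g,\xi\rangle$ and $\langle\tilde g,\xi\rangle$ are $O(\log d/\sqrt m)$. This gives the bounds on $b$ and $\dot\phi$. It also shows that $w(t)$ converges uniformly to the integrand in (2).

*(d)* For fixed $\phi$, the matrices $N_\phi$ and $\partial_\phi N_\phi$ are independent Gaussians with entry variance $(\sqrt n+\sqrt d)^{-2}$. It suffices to work on a net of angles of mesh $d^{-1/4}$, since the resulting errors are $O(\delta)$. The first claim follows from the bounds on extreme singular values. The second follows from the square root edge of the Marchenko–Pastur density.

For the third, let $\omega=\Lambda^{-1/3}$. Take a grid of intervals of length $4\omega$ and spacing $\omega$ in $[1/4,4]$. The limiting density is bounded, so each interval contains at most $C\omega d$ eigenvalues of $\mathcal S(N_\phi)$. By independence and a union bound, the compression of $\mathcal S(\partial_\phi N_\phi)$ to each corresponding eigenspace has norm at most $C\sqrt\omega$.

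If $q\le3$, choose an interval containing $[q-\omega,q+\omega]$. The component of $z$ outside its eigenspace has norm at most $\|(\mathcal S(N_\phi)-qI)z\|/\omega$, which proves the claim. For $q>3$ the claim is immediate. $\square$

**Initialization.** With high probability, $\|Z(0)\|\le C\sqrt s$. If $E$ has at most $d/2$ orthonormal columns and is independent of $Z(0)$, then with high probability
$$\sigma_{\min}(E^\top Z(0))\ge c\sqrt s.\tag{3}$$
We use (3) for the positive eigenspace of $\mathcal S(M)$ and for the eigenspace of $\mathcal S(N_0)$ above $1-\Lambda^{-1/6}$. On these events, the rest of the argument is deterministic.

## Appendix C. The Learning Phase

We prove Proposition 2. Its hypothesis implies $T\le\Lambda$. Write $M=U_*\Sigma V_*^\top$ for a compact singular value decomposition, and put
$$D=W-\rho M,\qquad \Xi=-G-(M-W).$$
Since $e=e_0-\mathcal AD$, Lemma 1 gives
$$\|\Xi\|\le\varepsilon(w+\delta+C\|D\|_*).\tag{4}$$

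### C.1 Birth of the target modes

Let $t_1=\lambda\Lambda^2$. Work on the maximal initial part of $[0,t_1]$ on which $\sigma_{r+1}(Z)\le1/d$. There $W$ is within $d^{-2}$ of a rank $r$ matrix. Since $\|\dot W\|\le2\|G\|\le C$, both $\|W\|_*$ and $\|D\|_*$ are at most $Ct_1$. Thus $-G=M+O(\delta)$.

Temporarily divide $Z$ by $\sqrt\lambda$ and time by $\lambda$. The interval now has length at most $\Lambda^2$, and
$$\dot U=-Gf(V),\qquad\dot V=-G^\top f(U),\qquad f(X)=\mathsf R(X)X,\qquad\mathsf R(X)=(I+XX^\top)^{-1}.$$
Up to a factor $\mathrm i$, both $f(X)$ and $\mathsf R(X)$ are blocks of $(\mathcal S(X)-\mathrm iI)^{-1}$. They are therefore bounded by one and 1-Lipschitz. With $X=U_*^\top U$ and $Y=V_*^\top V$, integration gives $\|Z\|\le C\Lambda^2$ and
$$U=U_*X+O(\delta),\quad V=V_*Y+O(\delta),\quad\dot X=\Sigma f(Y)+O(\delta),\quad\dot Y=\Sigma f(X)+O(\delta).$$

**Approximate balance.** The map $f$ is the gradient of $\Phi(X)=\frac12\log\det(I+XX^\top)$. Its Hessian satisfies
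$$\Phi''(X)[H,H]=\operatorname{tr}\big(\mathsf R(X)H(I+X^\top X)^{-1}H^\top\big)-\operatorname{tr}\big((f(X)^\top H)^2\big)\ge-\|f(X)\|^2\|H\|_F^2.$$
Hence $\chi=\|\Sigma^{-1/2}(X-Y)\|_F$ satisfies
$$\dot\chi\le C(\|f(X)\|^2+\chi^2)\chi+\delta.$$
While $\chi\le\Lambda^{-2}$, we also have $\frac d{dt}\Phi(X)\ge\mu_r\|f(X)\|_F^2-C\Lambda^{-2}$. Since $0\le\Phi(X)\le C\log\Lambda$, this gives $\int\|f(X)\|^2\le C\log\Lambda$. Grönwall's inequality yields $\chi\le\Lambda^C\delta$. By continuity, $X-Y=O(\delta)$ throughout.

**Growth of the signal.** Use the bases $\frac1{\sqrt2}\binom{U_*}{\pm V_*}$ and their orthogonal complement, and multiply the first two coordinate blocks by $\Sigma^{-1/2}$. In these coordinates,
$$B=\operatorname{diag}(K,-K,0)+O(\delta),\qquad K=\Sigma^{1/2}\mathsf R(X)\Sigma^{1/2}\succeq0.$$
Split $Z$ into its first $r$ rows $Z_+$ and the remaining rows $Z_-$. Let $H_0$ be an orthonormal basis of the row space of $Z_+(0)$. Put $F=Z_+H_0$ and $\Gamma=Z_-H_0F^{-1}$. By (3), $\sigma_r(F(0))\ge c\sqrt{s/\lambda}$ and $\|\Gamma(0)\|_F\le C$. Differentiation gives
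$$\dot\Gamma=-\operatorname{diag}(K,0)\Gamma-\Gamma K+O\big(\delta(1+\|\Gamma\|^2)\big).$$
The first two terms do not increase $\|\Gamma\|_F$. Thus $\Gamma$ stays bounded, $\dot F=(K+O(\delta))F$, and $F$ stays invertible. Comparing $\log|\det F|$ at the two ends of the interval gives
$$\int\operatorname{tr}K\le C\Lambda.\tag{5}$$

The remainder $Z_--\Gamma Z_+$ solves a linear equation with generator $-\operatorname{diag}(K,0)+O(\delta)$. It therefore grows by at most a constant factor. Subtracting it from the lower block of $Z$ leaves a matrix of rank $r$. In the original units, $\sigma_{r+1}(Z)\le C\sqrt s$, so the interval reaches $t_1$.

**The state at $t_1$.** In the original units, $\dot W=2M+O(\operatorname{tr}K+\delta)$. By (5),
$$W(t_1)=\rho(t_1)\big(M+O(1/\Lambda)\big).$$
Combining this with approximate balance, at time $t_1$ we have
$$UU^\top/\rho=U_*\Sigma U_*^\top+O(1/\Lambda),\qquad\|(I-U_*U_*^\top)U\|\le\sqrt\lambda,\tag{6}$$
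and the same holds for $V$.

### C.2 Saturation of the target modes

Set
$$\hat Z=\binom{\hat U}{\hat V}=Z/\sqrt\rho,\qquad\hat\lambda=\lambda/\rho,\qquad\hat D=W/\rho-M,\qquad\hat Q=\hat V^\top\hat V+\hat\lambda I.$$
For a small constant $c_1$, work on the maximal initial part of $[t_1,T]$ on which
$$\|\hat Z-\hat Z(t_1)\|\le c_1,\qquad\sigma_{r+1}(Z)\le\zeta.\tag{7}$$
There $\|\hat Z\|\le C$ and $\hat\lambda\le C\Lambda^{-2}$. Both $\sigma_r(U_*^\top\hat U)$ and $\sigma_r(V_*^\top\hat V)$ are at least $c$.

Replacing $Z$ by its best rank $r$ approximation changes each matrix below by at most $d^C\zeta$, in any of our three norms. This is at most $d^{-2}$ when $C_0$ is large. After the replacement, $U$ and $V$ have rank $r$ and a common row space. Consequently,
$$k_V+\|\hat U\hat Q^{-1}\|_F+\|\hat V\hat Q^{-1}\|_F\le C,\qquad\|D\|_*\le C\|\hat D\|_F+d^{-2},\qquad\|\Xi\|\le C\varepsilon,\tag{8}$$
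and the same holds with $U$ and $V$ exchanged.

Let $\Delta$ be either $W/\rho-M$ or $W-M$. If $\|\Delta\|_F$ is below a small constant, then
$$\langle\Delta,\Pi_U\Delta+\Delta\Pi_V\rangle\ge\tfrac12\|\Delta\|_F^2-d^C\zeta\|\Delta\|_F.\tag{9}$$
To see this in the exact rank $r$ case, let $P_U,P_V$ project onto the column spaces of $U,V$. Then $\Pi_U\succeq(1-C\hat\lambda)P_U$, and similarly for $V$. The only block of $\Delta$ that both projections miss satisfies
$$\|P_U^\perp\Delta P_V^\perp\|_F=\|(P_U^\perp M)M^\dagger(MP_V^\perp)\|_F\le\|\Delta\|_F^2/\mu_r.$$
This gives (9) with constant $3/4$ and no error term. Undoing the replacement gives the stated bound.

Since $\dot\rho=2(1-\rho)$, equation (1) becomes
$$\rho\,\dot{\hat U}=(\Xi-\hat D)\hat V\hat Q^{-1}-(1-\rho)\hat\lambda\,\hat U\hat Q^{-1},$$
with a symmetric equation for $\hat V$. Hence
$$\rho\,\dot{\hat D}=\Pi_U(\Xi-\hat D)+(\Xi-\hat D)\Pi_V+O(\hat\lambda),$$
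where the error is in Frobenius norm. By (8) and (9),
$$\rho\,\tfrac d{dt}\|\hat D\|_F\le-\tfrac12\|\hat D\|_F+C(\varepsilon+\hat\lambda),\qquad\rho\|\dot{\hat Z}\|\le C(\|\hat D\|_F+\varepsilon+\hat\lambda).$$
We have $\|\hat D(t_1)\|_F\le C/\Lambda$ and $\int_{t_1}^T(\varepsilon+\hat\lambda)/\rho\le C\Lambda^{-2}$. The first inequality then bounds both $\|\hat D\|_F$ and $\int\|\hat D\|_F/\rho$ by $C/\Lambda$. The second gives $\|\hat Z-\hat Z(t_1)\|\le C/\Lambda$. This improves the first condition in (7) and proves $\|D\|_*\le C/\Lambda$.

### C.3 Unsupported modes remain small

The matrix $U_\perp=(I-U_*U_*^\top)U$ satisfies
$$\dot U_\perp=-U_\perp V^\top V(V^\top V+\lambda I)^{-1}+O(\varepsilon/\sqrt\rho).$$
The first term does not increase the operator norm. By (6), $\|U_\perp\|\le\sqrt\lambda+C\varepsilon\Lambda\le2\sqrt\lambda$.

Now $\|R_U^{1/2}U\|\le\sqrt\lambda$ and $U_*(U_*^\top U)=U-U_\perp$. It follows that $\|R_U^{1/2}U_*\|\le C\hat\lambda^{1/2}$. The same argument applies to $V$, so
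$$\|R_U^{1/2}G\|+\|GR_V^{1/2}\|\le C\hat\lambda^{1/2},\qquad\|R_U^{1/2}GR_V^{1/2}\|\le\|\Xi\|+C\hat\lambda.\tag{10}$$

Take any solution of $\dot z=Bz$, and put $p=\|R^{1/2}z\|$ and $\tilde p=\hat\lambda^{1/2}\|z\|$. We have
$$\dot R_U=-\lambda^{-1}R_U(\dot UU^\top+U\dot U^\top)R_U,$$
and (8) gives $\|R_UU\|+\|R_VV\|\le C\lambda/\sqrt\rho$. With (10), these imply $|z^\top\dot Rz|\le Cp\tilde p/\rho$. Using (10) again, and the fact that $\hat\lambda$ decreases,
$$\dot p\le\big(\|\Xi\|/\lambda+C/\rho\big)p+C\tilde p/\rho,\qquad\dot{\tilde p}\le Cp/\rho.$$

Apply Grönwall's inequality to $p+\tilde p$, which lies between $\sqrt\lambda\|z\|$ and $2\|z\|$. By (4) and $\int_{t_1}^T1/\rho\le T+C\log d$, the propagator of $B$ from time $t_1$ has norm at most
$$\exp\big(\Lambda/2-\beta+C(T+\log d)\big).$$
Since $\sigma_{r+1}(Z(t_1))\le C\exp(-\Lambda/2)$, we obtain $\sigma_{r+1}(Z)\le\zeta/2$ when $C_0$ is large. Both conditions in (7) therefore persist to $T$.

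Finally, suppose $\nu=0$ and put $\Delta=W-M$. Then $\Xi=-(\mathcal A^*\mathcal A-I)\Delta$, so $\|\Xi\|\le C\varepsilon\|\Delta\|_F+d^C\zeta$. After a constant time, (9) applies and gives
$$\tfrac d{dt}\|\Delta\|_F\le-\tfrac14\|\Delta\|_F+d^C\zeta.$$
Since $\|\Delta\|_*\le C\|\Delta\|_F+d^C\zeta$, the last claim follows. $\square$

## Appendix D. Birth of Unsupported Modes

Active modes perturb the linear equation $\dot z=Bz$ strongly, but only in few directions. The next lemma removes their effect on most solutions.

**Lemma 2 (Removing a perturbation of small nuclear norm).** *Let $B=B_0+B_1$ on $[0,T]$, with continuous terms. Suppose $c\le T\le C$, $\|B_0\|\le C\Lambda$ and $\int_0^T\|B_1\|_*\le J$. There is a subspace of codimension at most $C\Lambda J$ with the following property. Every nonzero solution of $\dot z=Bz$ starting in it has the same endpoints as a nonvanishing, continuous, piecewise $C^1$ path $\tilde z$ satisfying*
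$$\|\dot{\tilde z}-B_0\tilde z\|\le C\|\tilde z\|.$$

**Proof.** Divide $[0,T]$ into $\lceil\Lambda\rceil$ equal intervals. Fix one of them, and let $J_i$ be the integral of $\|B_1\|_*$ over it. The propagator $\Psi_0$ of $B_0$ and its inverse are bounded on this interval. Write the full propagator as $\Psi_0\Psi$, so that
$$\dot\Psi=\tilde B\Psi,\qquad\tilde B=\Psi_0^{-1}B_1\Psi_0.$$

Let $P$ be the orthogonal projector onto the graph $\{(x,\Psi x)\}$. The graph is transported by $\hat B=\operatorname{diag}(0,\tilde B)$, so
$$\dot P=(I-P)\hat BP+P\hat B^\top(I-P).$$
Thus $\|P_{\rm end}-P_{\rm start}\|_*\le CJ_i$. At most $C\Lambda J_i$ eigenvalues of this difference exceed $1/\Lambda$ in absolute value.

Require $(x,\Psi_{\rm end}x)$ to be orthogonal to the corresponding eigenvectors. Its distance to the initial graph $\{(x,x)\}$ is $\|\Psi_{\rm end}x-x\|/\sqrt2$, and is now at most $1/\Lambda$ times its norm. Hence $\|\Psi_{\rm end}x-x\|\le4\|x\|/\Lambda$.

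Define $\tilde z=\Psi_0\big(x+u(\Psi_{\rm end}x-x)\big)$, where $u$ increases linearly from zero to one across the interval. This path agrees with $z$ at both ends of the interval and satisfies the required bound. Pulling all constraints back to time zero proves the lemma. $\square$

**Proof of Proposition 3.** Here $\theta<\infty$, so $\varepsilon/\lambda\asymp\Lambda$. Also $w\asymp1$ on $[0,t_+]$. At $t_-$, the remaining barrier has order $\eta^2\Lambda=\Lambda^{5/7}\gg\log d$. Proposition 2 therefore gives
$$\|e-e_0\|\le C/\Lambda\quad\text{on }[0,t_-].\tag{11}$$
Suppose that $\|e(t_-)\|-\|e(t_+)\|<c_2/\sqrt{\log\Lambda}$ for a small constant $c_2$. Then $\|e\|\ge c$ on $[0,t_+]$. We will contradict the bound $\lambda\|Z(t_+)\|_F^2\le C$, which follows from Proposition 1.

**Few modes are active.** Lemma 1(b) gives $\varepsilon^2k_V\le C(1+\mathcal D)$. To bound $k_U$, we use the conserved determinant ratio and the elementary inequalities
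$$\frac x{1+x}\le\log(1+x)\le\big(1+\log(1+\Lambda^2)\big)\frac x{1+x}+\frac x{\Lambda^2},\qquad x\ge0.$$
They give $k_U\le1+Ck_V\log\Lambda+\|V\|_F^2/(\lambda\Lambda^2)$. The last term is at most $C/\tau^2\le C/\varepsilon^2$. Hence
$$\varepsilon^2(k_U+k_V)\le C(1+\mathcal D)\log\Lambda.\tag{12}$$
Next, $\|\dot W\|_*\le(\sqrt{k_U}+\sqrt{k_V})\sqrt{\mathcal D}$. Lemma 1(a) and (12) yield $\|\dot e\|\le C(1+\mathcal D)\sqrt{\log\Lambda}$. Our supposition bounds $\int_{t_-}^{t_+}\mathcal D$ by $Cc_2/\sqrt{\log\Lambda}$. Therefore, for large $d$,
$$\|e-e_0\|\le Cc_2\quad\text{on }[t_-,t_+].\tag{13}$$

**A solution that avoids the active modes.** Split $\mathcal A^*(e-e_0)=E_1+E_2$ by Lemma 1(a), and set $B_0=\lambda^{-1}\mathcal S(\varepsilon wN_\phi+E_1)$. By Lemma 1(c),
$$B-B_0=\lambda^{-1}\mathcal S(bM+E_2)R-B_0(I-R).$$
By (12), the nuclear norm of this difference has integral at most $C\varepsilon^{-2}\Lambda\log\Lambda$ over $[0,t_+]$. Lemma 2 thus imposes at most $Cd\Lambda^{3-\kappa}$ constraints.

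Let $E$ be an orthonormal basis of the eigenspace of $\mathcal S(N_0)$ above $1-\Lambda^{-1/6}$. The row space of $E^\top Z(0)$ has dimension at least $cd\Lambda^{-1/4}$. It therefore contains a unit vector $x$ for which $z=Zx$ meets every constraint. By (3),
$$\|E^\top z(0)\|\ge c\sqrt s\ge c\|z(0)\|.$$

Put $\alpha=\varepsilon w/\lambda\asymp\Lambda$ and $\mathcal S_t=\mathcal S(N_{\phi(t)})$. By (11) and (13), the path from Lemma 2 satisfies
$$\dot{\tilde z}=\alpha(\mathcal S_t\tilde z+g),\qquad\frac{\|g\|}{\|\tilde z\|}\le\begin{cases}C/\Lambda,&t\le t_-,\\ Cc_2,&t>t_-.\end{cases}$$

**Tracking the spectral edge.** Define
$$q=\frac{\tilde z^\top\mathcal S_t\tilde z}{\|\tilde z\|^2},\qquad v=\frac{\|(\mathcal S_t-qI)\tilde z\|}{\|\tilde z\|}.$$
Before $t_-$, we have $\frac d{dt}\log\|\tilde z\|=\alpha q+O(1)$.

Consider first the initial interval over which $\int\alpha$ reaches $u_0=\Lambda^{1/6}$. On it, $\mathcal S_t=\mathcal S_0+O(u_0/\Lambda)$. At its end, Duhamel's formula gives
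$$\|\tilde z-\exp(u_0\mathcal S_0)z(0)\|\le C(u_0^2/\Lambda)\exp(u_0)\|z(0)\|.$$
The overlap with $E$ gives $\|\exp(u_0\mathcal S_0)z(0)\|\ge c\exp(u_0)\|z(0)\|$. So $\log\|\tilde z\|$ gains at least $u_0-C$ on this interval. In particular, $q\ge1-C\Lambda^{-1/6}$ at some time in it.

From that time until $t_-$, as long as $q\ge1/2$, Lemma 1(d) gives
$$\dot q\ge c\Lambda v^2-Cv-C\Lambda^{1/3}v-C\Lambda^{-1/6}\ge-C\Lambda^{-1/6}.$$
Hence $q\ge1-C\Lambda^{-1/6}$ persists until $t_-$. Since $\int_0^{t_-}\alpha=\Lambda/2-O(\eta^2\Lambda)$ and $\|z(0)\|\ge c\exp(-\Lambda/2)$,
$$\|\tilde z(t_-)\|\ge\exp(-C\Lambda^{5/6}).$$

**Crossing the barrier.** On $[t_-,t_+]$, write $\tilde z=z_++z_-$ along the positive and nonpositive eigenspaces of $\mathcal S_{t_-}$. The positive eigenvalues are at least $c$, and $\mathcal S_t=\mathcal S_{t_-}+O(\eta)$. Thus
$$\tfrac d{dt}\|z_+\|\ge\alpha\big(c\|z_+\|-Cc_2\|\tilde z\|\big),\qquad\tfrac d{dt}\|z_-\|\le Cc_2\alpha\|\tilde z\|.$$
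Because $q(t_-)\to1$, we start with $\|z_+\|>\|z_-\|$. For small $c_2$ this inequality persists, and $\|z_+\|$ grows at rate at least $c\Lambda$. Since $\eta\Lambda=\Lambda^{6/7}$,
$$\|Z(t_+)\|\ge\|\tilde z(t_+)\|\ge\exp\big(c\Lambda^{6/7}-C\Lambda^{5/6}\big).$$
As $\Lambda\ge\log^2d$, the right side exceeds every power of $d$. This contradicts $\|Z(t_+)\|\le C/\sqrt\lambda\le C\sqrt d$. $\square$

## Appendix E. Freezing

A short path can reduce the residual appreciably only if many modes are active. Many active modes force fast dissipation, which keeps the path short.

**Proof of Proposition 4.** For $t\ge t_+$, define
$$x(t)=\|e(t_-)\|-\|e(t)\|,\qquad\ell(t)=\eta+\int_{t_-}^t\sqrt{\mathcal D}.$$
Proposition 3 gives $c/\sqrt{\log\Lambda}\le x\le C$. Cauchy–Schwarz gives $\ell(t_+)\le C\sqrt\eta$.

Write $U_-=U(t_-)$, $W_-=W(t_-)$ and $\Delta=W-W_-$. Then
$$\Delta=\Delta\Pi_V+(U-U_-)V^\top R_V+U_-V^\top R_V-W_-R_V.$$
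Proposition 1 gives $\|\Delta\|_F\le\sqrt2\,\ell$ and $\|U-U_-\|_F\le\ell/\sqrt\lambda$. Proposition 2 gives $\|U_-\|_*+\|W_-\|_*\le C$. Also $\|\Pi_V\|_F^2\le k_V$, $\|V^\top R_V\|_F^2\le\lambda k_V$ and $\|V^\top R_V\|\le\sqrt\lambda$. Therefore $\|\Delta\|_*\le C\ell\sqrt{k_V}+C$. Since $\varepsilon\le\eta\le\ell$, Lemma 1(a) gives
$$x\le\|\mathcal A\Delta\|\le C\ell\big(1+\varepsilon\sqrt{k_V}\big).$$

While $\ell/x$ is below a small constant, this forces $\varepsilon^2k_V\ge cx^2/\ell^2$. Lemma 1(b) then yields
$$\mathcal D\ge c\|e\|^2x^2/\ell^2.\tag{14}$$
If $e=0$, the flow is stationary. Otherwise $\dot\ell=\sqrt{\mathcal D}$ and $\dot x=\mathcal D/\|e\|$, so (14) implies $\dot\ell/\ell\le C\dot x/x$. Integrating,
$$\ell(t)\le\ell(t_+)\big(x(t)/x(t_+)\big)^C\le C\sqrt\eta\,(\log\Lambda)^C\le\Lambda^{-1/15}.$$
Thus $\ell/x$ remains small for all time. Substituting this bound into (14) gives $\mathcal D\ge\Lambda^{1/8}\mathcal L$. $\square$

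## Appendix F. Proof of the Stopping Law

**Proof of Theorem 1.** *(i)* Proposition 2 gives uniform tracking of $\rho(t)M$ until $t_-$, and $t_-\to t_*$. By Propositions 1 and 4, the factors converge and
$$\sup_{t\ge t_-}\|W(t)-W(t_-)\|_F\le\sqrt2\,\Lambda^{-1/15}.$$
After $t_+$, the loss decays at rate at least $\Lambda^{1/8}$. This proves interpolation and the claim about $\mathcal L$.

The increment $\Delta=W_\infty-W(t_-)$ satisfies $\|\mathcal A\Delta\|=\|e(t_-)\|\ge c$ and $\|\Delta\|_F\to0$. Lemma 1(a) gives $\|\Delta\|_*\ge c/\varepsilon$. Since $\|W(t_-)\|_*\le C$, the nuclear norm bound follows.

*(ii)* Here $w(t)=\exp(-2t)\|\mathcal AM\|$, so
$$\frac\varepsilon\lambda\int_0^\infty w=\frac{\Lambda\varepsilon\|\mathcal AM\|}{2\tau}\le\Big(\frac12-c\Big)\Lambda.$$
Proposition 2 applies with $T=c'\Lambda\le\Lambda$ for a small constant $c'$. It bounds $\|W(T)-M\|_*$ and $\|e(T)\|$ by $s^{c_3}$ for some constant $c_3>0$. For $t\ge T$, Proposition 1 and Cauchy–Schwarz give $\|W(t)-W(T)\|_F\le\sqrt t\,s^{c_3}$. The claim follows with $c=c_3/2$. $\square$

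**Proof of the corollaries.** If $\nu=0$, then $\sqrt{m/m_*}\to\theta/\|M\|_F$, and (2) reads $\rho(t_*)\|M\|_F=\theta$. Theorem 1 therefore gives Corollary 1 whenever $\theta\ne\|M\|_F$. At equality, Proposition 2 applies to every fixed $T>0$, so the infimum of the error tends to zero.

If $\nu>0$, then $t_*<\infty$, and (2) gives $2\nu t_*\le\theta\le\|M\|_F+2\nu t_*$. Together with Theorem 1(i), this proves Corollary 2. $\square$
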